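\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\xhdr}[1]{\medskip{\noindent\bfseries #1}.}
\newcommand{\F}{\mathbb{F}_3}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\lft}{\mathsf{l}}
\newcommand{\rgt}{\mathsf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\mset}[1]{\{\mskip-5mu\{#1\}\mskip-5mu\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{observation}{Observation}

\title{Trading Memory for Symmetry:\\ Subgraph GNNs Are Worst-Case Optimal among Lifting and Pooling Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
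Subgraph GNNs go beyond the 1-WL test by processing one marked copy of the input per node, and so store $N^2$ embeddings even when the graph is sparse. Sampling a few marks removes this cost, but it requires breaking ties between equivalent nodes. We ask whether some other architecture could keep the separation power of the full bag and avoid both drawbacks. We answer negatively for a broad class of architectures, which we call Lift--Aggregate--Pool (LAP) networks. They may list patterns, create new nodes, rewire, merge twins and contract components, with unlimited depth and precision, and they receive all closed-walk encodings of the input for free. We construct pairs of graphs with $N$ nodes, fewer than $5N$ edges and maximum degree $\Theta(\sqrt N)$ that are separated by one mark and three message-passing layers. If a LAP network separates such a pair with $M$ embeddings per layer, and its tie-breaking steps have $B$ options in total, then $MB=\Omega(N^2)$. On sparse graphs, the bound is attained both by the full bag and by a single random mark. In particular, among LAP networks that break no ties, $\Theta(N^2)$ memory is necessary and sufficient to match any test between the full bag and 3-WL.
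\end{abstract}

\section{Introduction}

Message Passing Neural Networks (MPNNs) run in time linear in the size of the graph, and their ability to separate graphs is limited by the 1-WL test \citep{xu2019,morris2019}. Subgraph GNNs lift this limit with a small change: they apply message passing to a bag containing one marked copy of the graph for each node \citep{bevilacqua2022,papp2022,frasca2022}. The price is an embedding for every pair of nodes, however few edges the graph has.

Much effort has gone into lowering this price. One can learn which nodes to mark \citep{qian2022,kong2023,bevilacqua2024}, or mark the clusters of a coarsened graph \citep{barshalom2024}. \citet{southern2025} showed that a simple recipe works well in practice. Their model, HyMN, marks a few nodes of highest Subgraph Centrality and adds closed-walk counts to the node features. They point out that this selection may have to break ties arbitrarily, and they leave the optimality of their sampling strategy to future work.

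These methods raise a common question: \emph{is the quadratic cost necessary for the expressive power of the full bag?} It is not enough to show that a given policy misses a useful mark, since a competing architecture need not mark nodes at all. Nor is it enough to show that the output of a Subgraph GNN is expensive to compute, since a competitor may separate the same graphs through a different invariant. Moreover, the usual hard examples tend to become easy once pooling is allowed. One long cycle is told from two shorter ones by contracting components, and an example inflated with twin nodes is deflated by merging them.

\textbf{Our approach.} We define a class of architectures, \emph{\underline{L}ift--\underline{A}ggregate--\underline{P}ool} (LAP) networks, that build their own computational graph from the input. We charge them for two resources only: the number $M$ of embeddings in their largest layer, and the number $B$ of options in their tie-breaking steps. We then construct two sparse graphs that differ in one linear constraint over $\F$. A single mark exposes the difference. The graphs share a large group of non-commuting symmetries, and we use it to translate every small computation on the first graph into a computation on the second with the same output.

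Our \textbf{contributions} are the following:
\begin{enumerate}[noitemsep,topsep=2pt]
\item We prove that a LAP network as expressive as the full bag has $MB=\Omega(N^2)$ in the worst case, already on graphs with $O(N)$ edges (\Cref{thm:main}). Our graphs have constant average degree, but not constant maximum degree.
\item We deduce that, within this class, the full bag and single-mark sampling are both optimal up to a constant factor. So is the $N^2$ memory of 3-WL networks when no ties are broken (\Cref{cor:tight}).
\item We show that walk-based centrality does not help on these graphs. Their closed-walk encodings agree at every order, and HyMN fails to separate them with up to $\Theta(\sqrt N)$ marks (\Cref{prop:walks,prop:hymn}).
\end{enumerate}

\section{Related Work}

\xhdr{Subgraph GNNs and their scaling} Node-based Subgraph GNNs are bounded by 3-WL \citep{frasca2022}, which is equivalent to the folklore test 2-FWL on node pairs and is attained by the networks of \citet{maron2019}. \citet{bevilacqua2024} exhibit families on which a few well-chosen marks are necessary and sufficient. \citet{southern2025} prove that centrality-based marking and Centrality-based Structural Encodings (CSEs) are incomparable. These results compare specific policies and encodings. Our bound also applies to architectures that use no bag.

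\xhdr{Lower bounds for graph networks} \citet{loukas2020a,loukas2020b} bounds the product of depth and width by communication arguments, which need finite precision. \citet{curticapean2026} prove that, for $k\ge3$, multitape Turing machines cannot decide equivalence under (folklore) $k$-WL in time $O(N^{k-1-\varepsilon})$. That result concerns deciding one particular equivalence. We allow unlimited precision, and our bound holds for every test in our class that is at least as strong as the bag.

\xhdr{Choiceless computation} Our model follows Choiceless Polynomial Time \citep{blass1999} and Deep Weisfeiler Leman \citep{grohe2021}, from which we take the operations of creating tuples and contracting components. Deep WL colours all pairs at every step, so it cannot express subquadratic costs. Bounding a symmetric computation through the sizes of its orbits is an established method \citep{dawar2008,anderson2017,pago2023}, which \citet{rossman2010} applied to general linear groups. Our graphs use the gadgets of \citet{cai1992} over $\F$. The closest work in technique is the recent proof that Choiceless Polynomial Time with counting does not capture polynomial time \citep{openai2026}. The idea of hiding a linear system over $\F$ behind Heisenberg symmetries appears there. That theorem separates polynomial from superpolynomial cost. Here we need the exact exponent, on a sparse pair that is easy enough for one mark.

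\section{A Cost Model for Graph Networks}\label{sec:model}

\subsection{Problem Setting}

Let $G$ be a graph with $N$ nodes, adjacency matrix $A$ and degree matrix $D$, and let $S_v$ be its copy with node $v$ marked. The \emph{full bag} separates two graphs if the multisets $\mset{\text{1-WL}(S_v)}_{v\in G}$ of the two graphs differ. This is the separation power of DS-GNN \citep{bevilacqua2022}, which processes the copies independently and is the backbone of HyMN. A randomized network \emph{separates} two graphs if its output distributions on them differ. This is a weak requirement, which makes a lower bound against it stronger.

\paragraph{Goal.} We want the least cost of a network that separates every pair separated by the full bag. Some restriction on the network is needed, because an arbitrary invariant preprocessing step could simply return the isomorphism class. We therefore restrict how a network accesses the graph, and leave its computations on features unrestricted.

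\subsection{Lift--Aggregate--Pool Networks}

The state of a network is a finite set of \emph{sites} and a list of \emph{tables}. A table $R$ of arity $r\ge 0$ is a set of $r$-tuples of sites, its \emph{rows}, each with a feature $R(\ba)$. Features lie in an arbitrary set and do not contain names of sites. We write $R(\ba)=\bot$ if $\ba$ is not a row. Features of tables of arity $0$ are called \emph{readouts}.

Initially the sites are the nodes, and there are two tables. One lists the edges in both directions. The other lists the nodes, and the feature of $v$ is its \emph{closed-walk encoding}: the family of entries $Q_{vv}$, where $Q$ ranges over all words in $A$, $D^{1/2}$ and $D^{-1/2}$. (For isolated nodes, set $0^{-1/2}=0$.) This determines the CSEs of every order, the Subgraph Centrality $(e^A)_{vv}$ of \citet{estrada2005}, and the random-walk encodings of \citet{dwivedi2022}.

For a list of positions $\kappa=(\kappa_1,\dots,\kappa_s)$, possibly empty or with repetitions, let $\ba|_\kappa=(a_{\kappa_1},\dots,a_{\kappa_s})$. The \emph{type} of $\ba$ records which of its entries are equal, and the value $R(\ba|_\kappa)$ for every table $R$ and every $\kappa$ of the right length. Each step of a \emph{LAP network} adds one table by one of the following operations.

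\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item \textsc{Lift}. For any arity $r$ and any function $\phi$ from types to features or $\bot$, add the table $\ba\mapsto\phi(\mathrm{type}(\ba))$ on $r$-tuples of sites.
\item \textsc{Aggregate}. For a table $R$ and a list $\kappa$, add the table with rows $\ba|_\kappa$ for $\ba\in R$. The feature of a row $\bb$ is $\mset{R(\ba):\ba\in R,\ \ba|_\kappa=\bb}$.
\item \textsc{Multiply}. For binary tables $R,R',R''$, add a table with the rows of $R$. The feature of $(a,b)$ is the multiset of pairs $(R'(a,c),R''(c,b))$ over all $c$ with $(a,c)\in R'$ and $(c,b)\in R''$.
\item \textsc{Create}. For a table $R$, add a new site $[\ba]$ for every row $\ba$, and the table with rows $(\ba,[\ba])$.
\item \textsc{Pool}. For a binary table $R$, either partition the sites occurring in $R$ into weakly connected components, or partition the sites of its first column by equality of out-neighbourhoods. Add a new site for every part, and the table with rows $(a,\mathrm{part}(a))$.
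\item \textsc{Choose}. Draw a uniformly random row of a non-empty table, and add it as a one-row table.
\end{enumerate}

The last three operations give their rows a constant feature. The next operation, the decision to stop and the output are arbitrary functions of the readouts so far. Every run must stop, but its length is not bounded. Random weights are also allowed, since we can condition on them.

On a given set of inputs, a network has \emph{memory} $M$ if every table of every run has at most $M$ rows. It has \emph{branching} $B$ if, in every run, the product of the sizes of the tables passed to \textsc{Choose} is at most $B$. A network without \textsc{Choose} is \emph{choice-free}. It has $B=1$, and all its layers are permutation equivariant.

\begin{observation}\label{obs:upper}
Let $h(v,u)$ be the embedding of $u$ in $S_v$, and let $E$ be the edge table. Then $\textsc{Multiply}(h,h,E)$ followed by \textsc{Lift} is a layer of the full bag. Likewise, $\textsc{Multiply}(h,h,h)$ followed by \textsc{Lift} is a layer of 2-FWL. Both tests are therefore choice-free LAP networks with memory $N^2$. Running 1-WL on one random marked copy has branching $N$ and memory $O(N+|E|)$.
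\end{observation}

\xhdr{Discussion} The model is generous in several ways. \textsc{Lift} lists all copies of any pattern, induced or not, and is charged only for the copies it finds. With \textsc{Create} and \textsc{Pool}, the network can turn these copies into unordered cells, as in cellular networks \citep{bodnar2021}. It can also form clusters, sets of clusters and so on, connect them by new edges, and index a bag by any of them. Global attention is free, since the multiset of all features is a readout. So is a spectral filter $f(Q)h$ of a stored symmetric matrix $Q$ and signal $h$: the readouts $h^\top Q^kh$ determine a polynomial $p$ with $p(Q)h=f(Q)h$. Finally, a top-$T$ policy can keep all tied nodes, which costs memory, or resolve the tie with \textsc{Choose}, which costs branching.

\section{The Cost of Matching the Full Bag}\label{sec:main}

\subsection{Our Construction}\label{sec:construction}

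Let $F=\F^m$ with the standard dot product $\langle\cdot,\cdot\rangle$, and let $q=3^m$. Define
\[
X=\{(a,\,b,\,a+b,\,a-b):a,b\in F\}\subseteq F^4,\qquad Z=\Big\{z\in\F^4:\sum_{k}z_k=0\Big\}.
\]
For $x,y\in X$, put $x*y=(\langle x_k,y_k\rangle)_{k=1}^4$. If $x$ comes from $(a,b)$ and $y$ from $(a',b')$, these four entries sum to $3\langle a,a'\rangle+3\langle b,b'\rangle=0$. Hence
\begin{equation}\label{eq:zero-sum}
x*y\in Z\qquad\text{for all }x,y\in X.
\end{equation}

The unattributed graphs $G_0$ and $G_1$ have the same nodes. There are left and right \emph{blocks} $\lft(x,z)$ and $\rgt(x,z)$, for $x\in X$ and $z\in Z$. In each \emph{lane} $k\in[4]$ there are left and right \emph{hubs} $\lft_k(p,\alpha)$ and $\rgt_k(p,\alpha)$, for $p\in F$ and $\alpha\in\F$. Let $\delta=(1,0,0,0)$. For $\tau\in\{0,1\}$, the edges of $G_\tau$ are
\begin{equation}\label{eq:edges}
\lft(x,z)\sim\lft_k(x_k,z_k),\qquad
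\lft_k(p,\alpha)\sim\rgt_k(p',\alpha+\langle p,p'\rangle),\qquad
\rgt(y,w)\sim\rgt_k(y_k,w_k+\tau\delta_k).
\end{equation}
Each graph has $N=54q^2+24q$ nodes and $228q^2<5N$ edges. Blocks have degree $4$ and hubs have degree $10q$.

\subsection{Expressivity of Subquadratic Networks}

\xhdr{One mark separates the pair, but no cheap LAP network does} Our main result is the following. All proofs are in \Cref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $m\ge486$.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item There is a three-layer MPNN that outputs $q^2$ on $G_0$ and $0$ on $G_1$ whenever a single node of degree $4$ is marked. In particular, the full bag separates $G_0$ and $G_1$.
\item If a LAP network separates $G_0$ and $G_1$, and has memory $M$ and branching $B$ on these two graphs, then
\[
M\cdot B\;\ge\;\frac{N^2}{20000}.
\]
\end{enumerate}
\end{theorem}

The proof of (ii) has two steps. Both graphs admit translations of the left side and translations of the right side, and the two kinds do not commute. We first show that a row of a table with fewer than $q^4$ rows is fixed by many translations of at least one kind. If it is fixed by many of both kinds, it is also fixed by their commutators, and so it carries only partial information about the coordinates in $Z$. On that partial information, the shift by $\delta\notin Z$ can be replaced by a shift in $Z$, which is an automorphism. We then show that these replacements fit together. They give a bijection between the tables computed on $G_0$ and on $G_1$ that survives every operation, including pooling.

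\xhdr{The full bag and random sampling are both optimal} The bound is attained at both ends of the trade-off.

\begin{corollary}\label{cor:tight}
Consider graphs with at most $N$ nodes and $5N$ edges, and LAP networks that separate every pair of such graphs separated by the full bag. The least possible value of $MB$ is $\Theta(N^2)$. This order is attained with $B=1$ by the full bag, and with $M=O(N)$ by one uniformly random mark. Among choice-free LAP networks, memory $\Theta(N^2)$ is necessary and sufficient to match any test between the full bag and 3-WL.
\end{corollary}

Thus a LAP network of linear memory must break ties among $\Omega(N)$ options, as many as when one picks a node at random. On our pair, the bound is also attained at an intermediate point. Choosing a hub and processing the bag of its $9q$ adjacent blocks gives $B=O(N^{1/2})$ and $M=O(N^{3/2})$.

\xhdr{Walk-based centrality does not help} The lower bound grants closed-walk encodings for free. This is possible because they do not see the difference between the two graphs.

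\begin{proposition}\label{prop:walks}
Every node has the same closed-walk encoding in $G_0$ and in $G_1$.
\end{proposition}

As a sampling score, centrality points to the wrong nodes here.

\begin{proposition}\label{prop:hymn}
Let $m\ge486$. Consider HyMN with a DS-GNN backbone, CSEs of any order $K\ge2$, and $T\le3q$ marks of highest centrality, with ties broken uniformly at random. For all weights, it fails to separate $G_0$ and $G_1$.
\end{proposition}

In contrast, a uniformly random node is a block with probability $1-O(N^{-1/2})$, and marking any block separates the pair.

\section{Conclusions}

Within LAP networks, the quadratic cost of Subgraph GNNs is required by their separation power. No combination of lifting, rewiring, pooling and closed-walk encodings of the input reduces the worst-case memory by more than a constant factor. Breaking ties does reduce it, at best in proportion to the number of options. On sparse graphs, marking one random node achieves this rate.

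\xhdr{Limitations and future work} Our result is worst-case and asymptotic. We have not optimized the threshold on $m$, and the result does not conflict with the good empirical performance of centrality-based sampling. It is a bound for LAP networks and not for arbitrary algorithms. It is vacuous for independent random node features \citep{abboud2021}, whose branching is exponential. Closed-walk encodings are free on the input graph only, and on a derived graph they must be computed within the budget. Our hubs have degree $\Theta(\sqrt N)$, and we do not know the optimal memory on graphs of bounded degree. The optimal cost of matching policies that mark several nodes jointly \citep{qian2022} also remains open in this model.

\appendix

\section{Outline of the Appendix}
\begin{itemize}[noitemsep]
\item \Cref{app:graphs} describes the symmetries of the graphs, and proves \Cref{thm:main}(i) and \Cref{prop:walks}.
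\item \Cref{app:orbits} shows that a subgroup of small index contains many translations.
\item \Cref{app:twist} constructs the bijection between computations on the two graphs.
\item \Cref{app:choicefree} proves the lower bound for choice-free networks.
\item \Cref{app:choice} extends it to networks that break ties, and proves the remaining claims.
\end{itemize}

\section{Claims and Proofs}\label{app:proofs}

Throughout, $m\ge486$, and all dimensions are over $\F$.

\subsection{The Two Graphs and Their Symmetries}\label{app:graphs}

\begin{proof}[Proof of \Cref{thm:main}(i)]
The first layer computes degrees and flags the neighbours of the marked block. The second layer flags the hubs adjacent to those neighbours. The third flags the blocks whose four neighbours were all flagged by the second layer, and the readout counts them.

If $\lft(x,z)$ is marked, the second layer flags exactly the hubs $\rgt_k(p,z_k+\langle x_k,p\rangle)$. The third then flags no left block, and flags $\rgt(y,w)$ if and only if
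\[
w+\tau\delta=z+x*y .
\]
If $\rgt(y,w)$ is marked, the flagged blocks are the $\lft(x,z)$ that satisfy the same equation. By \eqref{eq:zero-sum}, there are $|X|=q^2$ solutions in either case when $\tau=0$. There are none when $\tau=1$, because $\delta\notin Z$.
\end{proof}

For $s,t\in X$ and $e\in Z$, define the following permutations of the nodes.
\begin{center}
\begin{tabular}{ccccc}
\toprule
 & $\lft(x,z)$ & $\lft_k(p,\alpha)$ & $\rgt_k(p,\alpha)$ & $\rgt(y,w)$\\
\midrule
$\sigma_s$ & $\lft(x+s,z)$ & $\lft_k(p+s_k,\alpha)$ & $\rgt_k(p,\alpha+\langle s_k,p\rangle)$ & $\rgt(y,w+s*y)$\\
$\eta_t$ & $\lft(x,z-x*t)$ & $\lft_k(p,\alpha-\langle p,t_k\rangle)$ & $\rgt_k(p+t_k,\alpha)$ & $\rgt(y+t,w)$\\
$\zeta_e$ & $\lft(x,z+e)$ & $\lft_k(p,\alpha+e_k)$ & $\rgt_k(p,\alpha+e_k)$ & $\rgt(y,w+e)$\\
\bottomrule
\end{tabular}
\end{center}
They are well defined by \eqref{eq:zero-sum}. Let $g\in\GL(F)$ act as $g$ on the vectors $p,x_k$ of left nodes and as $g^{-\top}$ on those of right nodes, leaving $z,w,\alpha$ unchanged. Substituting into \eqref{eq:edges} shows that all these maps are automorphisms of both $G_0$ and $G_1$.

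Each of $s\mapsto\sigma_s$, $t\mapsto\eta_t$ and $e\mapsto\zeta_e$ is a homomorphism. The $\zeta_e$ commute with all the maps above, and
\begin{equation}\label{eq:commutator}
\sigma_s\eta_t=\zeta_{s*t}\,\eta_t\sigma_s,\qquad g\sigma_sg^{-1}=\sigma_{gs},\qquad g\eta_tg^{-1}=\eta_{g^{-\top}t}.
\end{equation}
So the elements $\sigma_s\eta_t\zeta_e$ form a group $H$ of order $27q^4$. The map $\pi(\sigma_s\eta_t\zeta_e)=(s,t)$ is a homomorphism $H\to X\oplus X$ whose kernel consists of the $\zeta_e$. We work with the group
\[
\Gamma=H\rtimes\GL(F),
\]
which acts on both graphs. Conjugation by $hg\in\Gamma$ induces the map $(s,t)\mapsto(gs,g^{-\top}t)$ on $X\oplus X$.

\begin{proof}[Proof of \Cref{prop:walks}]
Let $\omega=e^{2\pi i/3}$. The eight characters $w\mapsto\omega^{aw_k}$ of $Z$, for $k\in[4]$ and $a\in\{1,2\}$, are non-trivial and distinct. Indeed, a linear form vanishes on $Z$ only if its four coefficients are equal. Let $U_0$ be the unitary operator on $\mathbb{C}^Z$ that multiplies each of these characters by $\omega^{a\delta_k}$ and fixes all other characters. For every $f:\F\to\mathbb{C}$ and every $k$, it sends $w\mapsto f(w_k)$ to $w\mapsto f(w_k+\delta_k)$.

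Let $U$ act as $U_0$ on each set $\{\rgt(y,w):w\in Z\}$, and as the identity on the other nodes. By \eqref{eq:edges}, the adjacency matrices satisfy $A_1=UA_0U^*$. Also, $U$ commutes with the common degree matrix. Hence the values $Q_0,Q_1$ of any word in $A,D^{\pm1/2}$ on the two graphs satisfy $Q_1=UQ_0U^*$. Their diagonal entries therefore agree outside the right blocks, and have the same sum over the right blocks. Since $H$ is transitive on the right blocks, the entries there are constant in each graph, and so they agree too.
\end{proof}

\subsection{Subgroups of Small Index}\label{app:orbits}

Let $C=\{(a,b,a+b,a-b):a,b\in\F\}$, the classical tetracode. Its non-zero words are $\pm u_1,\dots,\pm u_4$, where
\[
u_1=(0,1,1,-1),\quad u_2=(1,0,1,1),\quad u_3=(1,-1,0,-1),\quad u_4=(1,1,-1,0).
\]
The word $u_i$ vanishes exactly at position $i$. For $f\in F$ and $u\in C$, let $f\otimes u\in X$ have $k$-th component $u(k)f$. Let $e_{ij}=e_{ji}\in Z$ be the entrywise product of $u_i$ and $u_j$, so that $(f\otimes u_i)*(f'\otimes u_j)=\langle f,f'\rangle e_{ij}$.

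Entrywise multiplication by $u_i$ is injective on $C$, since no non-zero word has three zeros. It maps $C$ into the plane $\{z\in Z:z_i=0\}$. Therefore
\begin{equation}\label{eq:span}
\operatorname{span}(e_{ij},e_{ij'})=\{z\in Z:z_i=0\}\qquad\text{whenever }j\ne j'.
\end{equation}

For a subgroup $\Lambda\le\Gamma$, let $W_\Lambda=\pi(\Lambda\cap H)$, a subspace of $X\oplus X$. Define its sets of left and right \emph{free directions} by
\begin{align*}
I(\Lambda)&=\big\{i\in[4]:\dim\{f\in F:(f\otimes u_i,0)\in W_\Lambda\}>m/2\big\},\\
J(\Lambda)&=\big\{j\in[4]:\dim\{f\in F:(0,f\otimes u_j)\in W_\Lambda\}>m/2\big\}.
\end{align*}
Both sets are unchanged by conjugating $\Lambda$, and can only grow when $\Lambda$ grows.

\begin{lemma}\label{lem:central}
If $i\in I(\Lambda)$ and $j\in J(\Lambda)$, then $\zeta_{e_{ij}}\in\Lambda$.
\end{lemma}
\begin{proof}
Two subspaces of $F$ of dimension greater than $m/2$ are not orthogonal. So there are $h,h'\in\Lambda\cap H$ with $\pi(h)=(f\otimes u_i,0)$, $\pi(h')=(0,f'\otimes u_j)$ and $\langle f,f'\rangle=1$. By \eqref{eq:commutator}, their commutator is $\zeta_{e_{ij}}$.
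\end{proof}

\begin{lemma}\label{lem:index}
If $I(\Lambda)=J(\Lambda)=\emptyset$, then $|\Gamma:\Lambda|\ge q^4$.
\end{lemma}
\begin{proof}
Let $W=W_\Lambda$ and $d=\dim W$, and let $P$ be the image of $\Lambda$ in $\GL(F)$. Since $\Lambda\cap H$ is normal in $\Lambda$, the space $W$ is $P$-invariant. From $|\Lambda|\le27\,|W|\,|P|$ we get
\[
|\Gamma:\Lambda|\ge q^4\,|\GL(F):P|\,/\,3^d .
\]
It suffices to prove $|\GL(F):P|\ge3^d$, and we may assume $d>0$. One of the two projections of $W$ to $X$ has dimension at least $d/2$. The automorphism $g\mapsto g^{-\top}$ exchanges the actions on the two summands, so we may assume that it is the first. Put $r=1$ if $d\le64$, and $r=9$ otherwise. In both cases the first projection has dimension greater than $4(r-1)$.

\textbf{Step 1: Choosing vectors.} We choose $(x^1,y^1),\dots,(x^r,y^r)\in W$ in turn. Let $V_{h-1}\le F$ be spanned by the components of $x^1,\dots,x^{h-1}$. It has dimension at most $2(h-1)$, so the elements of $X$ with all components in $V_{h-1}$ form a space of dimension at most $4(h-1)$. We can therefore choose $x^h$ with a component outside $V_{h-1}$. Take $\varphi_h\in F$ orthogonal to $V_{h-1}$ but not to this component. For $x\in X$, write $\varphi_h(x)=(\langle\varphi_h,x_k\rangle)_k\in C$. After possibly changing the sign of $\varphi_h$, we have
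\[
\varphi_h(x^h)=u_{i_h}\ \text{ for some } i_h\in[4],\qquad \varphi_l(x^h)=0\ \text{ for } l>h .
\]

\textbf{Step 2: An abelian group of linear maps.} Let $F_0\le F$ consist of the vectors orthogonal to all $\varphi_h$ and to all components of all $y^h$. Then $\dim F_0\ge m-3r$. For $f=(f_1,\dots,f_r)\in F_0^r$, put
\[
g_f=\mathrm{Id}+\sum_{l=1}^r f_l\varphi_l^\top .
\]
Since $F_0$ is orthogonal to every $\varphi_l$, we have $g_fg_{f'}=g_{f+f'}$. So $S=\{f\in F_0^r:g_f\in P\}$ is a subspace of index at most $|\GL(F):P|$.

\textbf{Step 3: Bounding $\dim S$.} The map $g_f^{-\top}=\mathrm{Id}-\sum_l\varphi_lf_l^\top$ fixes every $y^h$. Thus, for $f\in S$, the space $W$ contains
\[
g_f\cdot(x^h,y^h)-(x^h,y^h)=\Big(\sum_{l\le h}f_l\otimes\varphi_l(x^h),\ 0\Big).
\]
If also $f_1=\dots=f_{h-1}=0$, this says $(f_h\otimes u_{i_h},0)\in W$. As $i_h\notin I(\Lambda)$, such $f_h$ lie in a space of dimension at most $m/2$. Summing over $h$ gives $\dim S\le rm/2$. Hence
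\[
\log_3|\GL(F):P|\ \ge\ r(m-3r)-rm/2\ =\ rm/2-3r^2 .
\]
For $r=1$, this is $m/2-3\ge64\ge d$. For $r=9$, it is $9m/2-243\ge4m\ge d$.
\end{proof}

\subsection{Twisting Tuples}\label{app:twist}

Let $\Gamma$ act on a finite set $\Omega$ of sites. For a tuple $\ba$ of sites, write $I(\ba)$ and $J(\ba)$ for the free directions of its stabilizer. They depend only on the orbit of $\ba$, and they satisfy $I(\ba)\subseteq I(\ba|_\kappa)$ and $J(\ba)\subseteq J(\ba|_\kappa)$. Call a tuple \emph{loose} if at least one of the two sets is non-empty, and call a site \emph{two-sided} if both are. By \Cref{lem:index}, every row of a $\Gamma$-invariant table with fewer than $q^4$ rows is loose.

For all $i,j\in[4]$, fix a vector $t_{ij}\in Z$ that agrees with $\delta$ at positions $i$ and $j$. It exists because at most two of its four entries are prescribed. Define $\theta:\Omega\to\Omega$ by
\[
\theta(a)=\begin{cases}\zeta_{t_{ij}}a&\text{if $a$ is two-sided, for any }i\in I(a),\ j\in J(a),\\ a&\text{otherwise.}\end{cases}
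\]
This does not depend on the choice of $i$ and $j$. Indeed, suppose $j\neq j'$ both lie in $J(a)$. Then $t_{ij}-t_{ij'}$ vanishes at position $i$, so by \eqref{eq:span} it is a combination of $e_{ij}$ and $e_{ij'}$. By \Cref{lem:central}, the corresponding shift fixes $a$. The same argument applies to a change of $i$.

On each orbit, $\theta$ acts as one central element of $\Gamma$. So $\theta$ is a permutation that commutes with $\Gamma$ and preserves orbits and stabilizers of sites. We apply it to tuples entrywise, and define the \emph{twist}
\[
\Phi(\ba)=\begin{cases}\ba&\text{if }J(\ba)\ne\emptyset,\\ \theta(\ba)&\text{if }J(\ba)=\emptyset.\end{cases}
\]
This is a $\Gamma$-equivariant permutation of the tuples of each arity. It preserves stabilizers, and it is the identity in arities $0$ and $1$. Replacing $\delta$ and the $t_{ij}$ by their negatives turns $\theta$ and $\Phi$ into their inverses. Hence the following lemma, and everything we derive from it, holds for $\Phi^{-1}$ as well.

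\begin{lemma}\label{lem:coherence}
\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item If $\ba$ is loose, then $\Phi(\ba)|_\kappa$ and $\Phi(\ba|_\kappa)$ lie in the same orbit, for every $\kappa$.
\item If the pair $(a,b)$ is loose and both $a$ and $b$ are two-sided, then $(\theta a,\theta b)$ lies in the orbit of $(a,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\bb=\ba|_\kappa$. If $J(\ba)\ne\emptyset$, both tuples equal $\bb$. If $J(\bb)=\emptyset$, both equal $\theta(\bb)$. In the remaining case, $J(\ba)=\emptyset$ and there is $j\in J(\bb)$, so the two tuples are $\theta(\bb)$ and $\bb$. As $\ba$ is loose, there is $i\in I(\ba)\subseteq I(\bb)$. Every entry of $\bb$ then has $i$ as a left and $j$ as a right free direction. So $\theta(\bb)=\zeta_{t_{ij}}\bb$.

(b) Suppose $i\in I(a,b)$; the case $J(a,b)\ne\emptyset$ is symmetric. Take $j\in J(a)$ and $j'\in J(b)$. We can write $t_{ij}-t_{ij'}=\alpha e_{ij}+\beta e_{ij'}$, by \eqref{eq:span} if $j\ne j'$ and trivially otherwise. Put
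\[
e=t_{ij}-\alpha e_{ij}=t_{ij'}+\beta e_{ij'} .
\]
By \Cref{lem:central}, $\zeta_ea=\theta a$ and $\zeta_eb=\theta b$.
\end{proof}

Call two tables $R_0,R_1$ on $\Omega$ \emph{matched} if both are $\Gamma$-invariant (with their features), their rows are loose, and
\[
R_1(\Phi(\ba))=R_0(\ba)\qquad\text{for all tuples }\ba .
\]

\begin{lemma}\label{lem:initial}
The initial tables of $G_0$ and $G_1$ are matched.
\end{lemma}
\begin{proof}
The block $\lft(x,z)$ is fixed by $\zeta_{x*t}\eta_t$ for all $t$, so it has $J=[4]$. The block $\rgt(y,w)$ is fixed by $\zeta_{-s*y}\sigma_s$ for all $s$, so it has $I=[4]$. It has $J=\emptyset$, because an element $\sigma_s\eta_t\zeta_e$ that fixes it has $t=0$. All hubs of lane $k$ are fixed by $\sigma_{f\otimes u_k}$ and $\eta_{f\otimes u_k}$ for all $f$. So these hubs, and the edges between them, have $k\in I\cap J$. In particular, all nodes are loose, and the node tables are matched by \Cref{prop:walks}.

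A block has one neighbour in each lane, and $\Gamma$ preserves lanes. So an edge at a block has the same stabilizer as the block. It follows that all edges are loose, and that $\Phi$ fixes every edge that does not meet a right block. On the other edges $\Phi$ acts as $\theta$. Now $\theta$ fixes right blocks, and it acts on lane $k$ as $\zeta_{t_{kk}}$, which adds $\delta_k$ to $\alpha$. Thus the edge from $\rgt(y,w)$ to $\rgt_k(y_k,w_k)$ becomes the edge from $\rgt(y,w)$ to $\rgt_k(y_k,w_k+\delta_k)$. By \eqref{eq:edges}, $\Phi$ maps the edges of $G_0$ onto those of $G_1$.
\end{proof}

\subsection{Choice-Free Networks}\label{app:choicefree}

\begin{theorem}\label{thm:choicefree}
Suppose that a choice-free LAP network has memory less than $q^4$ on $G_0$ and $G_1$. Then it has the same output on both. Moreover, each unary table gives each node the same feature in both runs.
\end{theorem}
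\begin{proof}
We show by induction that the two runs perform the same operations, and that their sites can be identified with one $\Gamma$-set $\Omega$ on which corresponding tables are matched. This implies the theorem, since $\Phi$ is the identity in arities $0$ and $1$. The base case is \Cref{lem:initial}.

Assume the claim so far. The readouts agree, so the next operation is the same in both runs. Every operation is equivariant. So in each run, the action of $\Gamma$ extends to the new sites, and the new table is invariant. It has fewer than $q^4$ rows, so its rows are loose. Adding sites keeps the old tables matched, because $\Phi$ keeps every entry in its orbit. It remains to check that $\Phi$ carries the new table of run $0$ to that of run $1$.

\textbf{Lift.} Let $\ba$ be loose. The map $\Phi$ applies a single permutation to all entries of $\ba$, so it preserves their equalities. By \Cref{lem:coherence}(a), every pair of matched tables satisfies
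\begin{equation}\label{eq:types}
R_1(\Phi(\ba)|_\kappa)=R_1(\Phi(\ba|_\kappa))=R_0(\ba|_\kappa).
\end{equation}
So the type of $\Phi(\ba)$ in run $1$ is the type of $\ba$ in run $0$, and the new values agree. If $\ba$ is not loose, then neither is $\Phi(\ba)$, and both new values are $\bot$.

\textbf{Aggregate.} Let $O$ be an orbit of rows of $R_0$, and let $O'=O|_\kappa$. Then $O$ contributes $|O|/|O'|$ copies of its feature to each tuple of $O'$. The orbit $\Phi(O)$ of rows of $R_1$ has the same size and feature, and it projects onto $\Phi(O')$ by \Cref{lem:coherence}(a). So it makes the same contribution to each tuple of $\Phi(O')$. Summing over $O$ proves the claim. This argument applies to any pair of matched tables. In particular, a site has the same out-degree in two matched binary tables.

\textbf{Multiply.} Fix orbits $O_1,O_2,O_3$ of rows of $R_0,R_0',R_0''$. Consider the number of triples $(a,b,c)$ with
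\[
(a,b)\in O_1,\qquad(a,c)\in O_2,\qquad(c,b)\in O_3 .
\]
Each row in $O_1$ extends to equally many such triples. So it suffices to show that their number does not change when every $O_l$ is replaced by $\Phi(O_l)$. If the $O_l$ prescribe conflicting orbits for one of $a,b,c$, both numbers are zero. Otherwise each of $a,b,c$ ranges over one orbit of sites, and there are two cases.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item All three site orbits have $J\ne\emptyset$. If $J(O_l)\ne\emptyset$, then $\Phi(O_l)=O_l$. If $J(O_l)=\emptyset$, then $I(O_l)\ne\emptyset$, so both of its ends are two-sided, and $\Phi(O_l)=\theta(O_l)=O_l$ by \Cref{lem:coherence}(b). The set of triples is unchanged.
\item Some site orbit has $J=\emptyset$. The two $O_l$ that involve it are loose, so they have $I\ne\emptyset$. Hence all three site orbits have $I\ne\emptyset$. If $J(O_l)=\emptyset$, then $\Phi(O_l)=\theta(O_l)$. If $J(O_l)\ne\emptyset$, both of its ends are two-sided, and $\Phi(O_l)=O_l=\theta(O_l)$ by \Cref{lem:coherence}(b). So $\theta$ is a bijection between the two sets of triples.
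\end{itemize}

\textbf{Create.} Identify the site $[\ba]$ of run $0$ with the site created for $\Phi(\ba)$ in run $1$. This identification is equivariant. The tuples $\ba$, $[\ba]$ and $(\ba,[\ba])$ have the same stabilizer. If $J(\ba)\ne\emptyset$, then $\Phi$ fixes all three. If $J(\ba)=\emptyset$, then $\theta$ fixes $[\ba]$. In both cases $\Phi(\ba,[\ba])=(\Phi(\ba),[\ba])$, which is the corresponding row of run $1$.

\textbf{Pool.} Both runs partition the same set $V$ of sites, because the tables are invariant and $\Phi$ keeps every entry in its orbit. Let $\Pi_0$ and $\Pi_1$ be the two sets of parts, and let $p_0:V\to\Pi_0$ send a site to its part. Adjoin $\Pi_0$ to $\Omega$. Let $P_0$ be the table with rows $(a,p_0(a))$, and put $P_1=\Phi(P_0)$. These two tables are matched.

The row $(a,p_0(a))$ has the stabilizer of $a$, so $\Phi$ does not change its first entry. Hence $P_1$ is the graph of an equivariant map $p_1:V\to\Pi_0$, and $p_1(a)$ lies in the orbit of $p_0(a)$. The image of $p_1$ is invariant and meets every orbit, so $p_1$ is surjective. We show that its fibres are the parts of $\Pi_1$.

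For a row $(a,b)$ of $R_0$, the triple $(a,b,p_0(a))$ has the stabilizer of $(a,b)$, so it is loose. Write its twist as $(a',b',c')$. Then $(a',b')=\Phi(a,b)$, and every row of $R_1$ arises in this way. By \eqref{eq:types} applied to $P_0,P_1$, we have $c'=p_1(a')$.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item \emph{Components.} Here $p_0(b)=p_0(a)$, so \eqref{eq:types} also gives $c'=p_1(b')$. Thus $p_1$ is constant on the components of $R_1$. Its fibres are unions of parts of $\Pi_1$, and $|\Pi_0|\le|\Pi_1|$.
\item \emph{Equal out-neighbourhoods.} Let $\bar R_0$ have the rows $(p_0(a),b)$ for $(a,b)\in R_0$, and put $\bar R_1=\Phi(\bar R_0)$. These rows are loose, so the two tables are matched. By \eqref{eq:types}, $(p_1(a'),b')\in\bar R_1$. So for every $v\in V$, the out-neighbourhood of $v$ in $R_1$ is contained in that of $p_1(v)$ in $\bar R_1$. The two have the same size, because
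\[
\deg_{R_1}v=\deg_{R_0}v=\deg_{\bar R_0}p_0(v)=\deg_{\bar R_1}p_0(v)=\deg_{\bar R_1}p_1(v),
\]
and so they are equal. Thus each fibre of $p_1$ lies in one part of $\Pi_1$, and $|\Pi_1|\le|\Pi_0|$.
\end{itemize}
Exchanging the runs and using $\Phi^{-1}$ gives the opposite inequality in each case. Therefore $|\Pi_0|=|\Pi_1|$, and the fibres of $p_1$ are exactly the parts of $\Pi_1$. This identifies $\Pi_1$ equivariantly with $\Pi_0$. Under this identification, the new table of run $1$ is $P_1=\Phi(P_0)$, which completes the induction.
\end{proof}

\subsection{Networks That Break Ties}\label{app:choice}

\begin{proof}[Proof of \Cref{thm:main}(ii)]
Suppose $6MB<q^4$. We show that the two output distributions are equal. This suffices, because $N\le55q^2$ gives $q^4/6\ge N^2/20000$.

The \emph{transcript} of a run lists its operations, its readouts and the sizes of the tables passed to \textsc{Choose}. It determines the output. Its probability is the number of sequences of choices that produce it, divided by the product of the listed sizes. Fix a transcript that occurs on at least one of the two graphs, so that this product is at most $B$. We build a choice-free network of memory $6MB$ that counts the sequences producing it. By \Cref{thm:choicefree}, the count is then the same on both graphs.

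The new network keeps a unary table of \emph{branches}. It has one site for each sequence of choices so far that is consistent with the transcript, so there are at most $B$ branches. The first branch is obtained by applying \textsc{Create} to a one-row table of arity $0$. For each table $R$ of the original network, it keeps a table $\hat R$ with rows $(\beta,\ba)$, where $\ba$ is a row of $R$ in branch $\beta$, with the same feature. Each branch is the start of an actual run, so $\hat R$ has at most $MB$ rows. The operations of the transcript are simulated as follows.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item \textsc{Aggregate} and \textsc{Create} are applied to $\hat R$, retaining the first column.
\item For \textsc{Lift}, note that each site of a branch occurs in its node table or in the last column of the table that introduced it. Projecting each of these tables gives tables of pairs $(\beta,a)$ that record the sites of each branch. The type of $(\beta,\ba)$ then determines whether $\ba$ consists of sites of branch $\beta$, and its type in that branch. So one \textsc{Lift} suffices.
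\item \textsc{Multiply} and \textsc{Pool} involve at most three binary tables, in which at most $6M$ sites occur per branch. Create a private copy $[\beta,a]$ of each such site. Rewrite the tables on these copies, apply the operation, and translate the result back. Different branches have disjoint copies, so they do not interact. Each translation is a \textsc{Lift} followed by an \textsc{Aggregate} and a relabelling of features, with one row for each row being translated.
\item For \textsc{Choose} on $R$, first discard the branches in which $R$ does not have the listed size. Then apply \textsc{Create} to $\hat R$. The new sites are the new branches. Each receives a copy of the tables of its parent, together with its chosen row.
\item After a readout, discard the branches in which its value differs from the transcript.
\end{itemize}
The network finally outputs the number of branches. No table has more than $6MB$ rows.
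\end{proof}

\begin{proof}[Proof of \Cref{cor:tight}]
The sizes of our graphs for consecutive values of $m$ differ by a factor of less than $9$. So \Cref{thm:main} gives $MB=\Omega(N^2)$ for all large $N$. The upper bounds are those of Observation~\ref{obs:upper}. For the random mark, the network outputs the number of nodes and $\text{1-WL}(S_v)$. The distribution of this output determines the multiset $\mset{\text{1-WL}(S_v)}_v$.
\end{proof}

\begin{proof}[Proof of \Cref{prop:hymn}]
HyMN ranks nodes by $c(v)=\sum_{l\le K}(A^l)_{vv}/l!$. Both graphs are bipartite, so only the terms $\mu_l(v)=(A^{2l})_{vv}=\|A^l\mathbf{1}_v\|^2$ contribute. These are the moments of a probability measure on $[0,\infty)$. So for a hub $h$ and $l\ge1$, we have $\mu_l(h)\ge\mu_1(h)\mu_{l-1}(h)=10q\,\mu_{l-1}(h)$. For a block $b$, the Cauchy--Schwarz inequality gives
\[
\mu_l(b)=\Big\|\sum_{h\sim b}A^{l-1}\mathbf{1}_h\Big\|^2\le4\sum_{h\sim b}\mu_{l-1}(h)\le\frac{4}{10q}\sum_{h\sim b}\mu_l(h).
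\]
Hence $c(b)-1\le\frac{16}{10q}\max_h(c(h)-1)$. As $K\ge2$, this maximum is positive, so every node of highest centrality is a hub. The orbit of a hub has $3q$ elements, so all $T\le3q$ selected nodes are hubs. By \Cref{prop:walks}, the selected set has the same distribution on the two graphs.

Now run the backbone, with CSEs, on the unmarked graph and on the bag of all $24q$ hubs. This is a choice-free LAP network of memory $24qN<q^4$. Store the pooled embedding of each marked copy as a feature of its hub, and that of the unmarked graph as a feature of every node. By \Cref{thm:choicefree}, all these embeddings agree on $G_0$ and $G_1$. The output of HyMN is a function of the pooled embeddings of the unmarked graph and of the selected copies, so its distribution is the same on both graphs.
\end{proof}

\end{document}
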